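# A sharp threshold for resonances sustained by STDP in rate networks with broad learning windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network has fully learned a rhythm when it keeps the rhythm without the stimulus and its plasticity no longer changes it. We ask when Spike Timing Dependent Plasticity (STDP) with multiplicative homeostasis has such an equilibrium. We study fully connected rate networks of any size, with one time constant $\tau$, no delays and unclipped weights, assuming no symmetry, weak coupling or periodicity. For the exponential Hebbian window with amplitudes $A_\pm$ and width $\tau_S\ge\tau/3$, some network of sigmoid neurons sustains time-varying activity at equilibrium if and only if $(\tau-\tau_S)/(\tau+\tau_S)<A_-/A_+<1$. Inside this range every period is possible, and is stable under a homeostatic rule tuned to it. Below the range we find the largest response of any network to a sinusoid. The constant $1/3$ is optimal when arbitrary increasing nonlinearities are allowed. The obstruction below the range also holds, up to a small error, for Poisson spiking neurons on expander graphs of large degree.

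---

A network that is exposed to a periodic signal might be expected to become a resonator for it. Vilimelis Aceituno [1] proposed that STDP and homeostasis do this, and described the result of learning by two self-consistency equations, one for the activity and one for the weights. He solved them approximately on a symmetric ring, for sinusoids and for narrow pulses, and left other solutions open. We ask what any solution can achieve, and in particular whether it can keep a rhythm with no stimulus at all.

As a first example, take a ring of linear neurons with time constant $\tau$ that carries a wave of frequency $\omega$. An exponential STDP window with centre of mass $\beta$ writes weights that act on this wave as a multiple of $1+i\omega\beta$. To sustain the wave they must act as $1+i\omega\tau$. Homeostasis can correct the modulus but not the phase, so the ring holds the rhythm only if $\beta=\tau$.

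A general network has much more freedom: unequal neurons, uneven phases, harmonics and chaos. We show that for broad windows this freedom works in one direction only. Two neurons can compensate any excess of $\beta$ over $\tau$, while no network can compensate a deficit.

Most earlier analyses compute the weights from imposed activity and then freeze them. This is how Scarpetta, Li and Hertz [2] related resonance to the even and odd parts of the window, and how replay speeds are obtained in [3, 4]. Oscillations under continuing STDP have been studied in specific circuits [5, 6]. In a different Hebbian model, imprinted oscillations survive if plasticity is halted but have a finite lifetime if it continues [7]. The exponential window with $\beta=\tau$ appears in the predictive rule of Galtier and Wainrib [8], where recurrent feedback is subtracted before learning.

The classical theorems that exclude rhythms require symmetric weights [9, 10] or diagonal stability [11]. Our weights need not have either property. We combine the integral of the nonlinearity used there and by Popov [12] with the fact that the weights are correlations of the very activity they produce.

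## 1 Models

We consider $N$ neurons, or homogeneous populations, with rates $y_n$, synaptic traces $x_n$ and potentials $v_n$:

$$\tau\dot x_n=-x_n+y_n,\qquad y_n=f_n(v_n),\qquad v_n=b_n+u_n+\sum_{m=1}^N W_{nm}x_m. \tag{1}$$

Here $u$ is the stimulus, the $b_n$ are constants and the $f_n$ are continuous. Rates may be measured from a baseline, so $f_n$ may be negative and covariance rules are included. A neuron is *sigmoid* if $f_n(v)=c+c'\tanh(c''v)$ with $c',c''>0$. This includes the logistic function.

A *state* is a bounded stationary random solution of (1) in which $u$ has a bounded continuous derivative. Examples are a periodic orbit with a random time origin, an invariant measure on a chaotic attractor, and mixtures of these. A state is *spontaneous* if $u=0$, and *static* if $y$ is almost surely constant in time.

A *window* is a bounded function $K$ of $s=t_{\rm post}-t_{\rm pre}$ with $\int(1+|s|)|K(s)|\,ds<\infty$. As in [1, 13], slow learning follows the averaged rule

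$$\dot W_{nm}=\Gamma_{nm}-\gamma_nW_{nm},\qquad \Gamma_{nm}=\int K(s)\,\mathbb E[y_n(t)y_m(t-s)]\,ds. \tag{2}$$

A state is *self-consistent* if there are $\gamma_n>0$ with

$$\gamma_nW_{nm}=\Gamma_{nm}\qquad\text{for all }n,m. \tag{3}$$

We do not restrict how homeostasis sets the $\gamma_n$. Compared with [1], we keep $\tau$ and the width of the window finite, and we do not clip negative weights. Clipping has no effect when the window and the rates are nonnegative.

The symmetric and asymmetric parts of the window are defined by

$$\hat K(\omega)=\int K(s)e^{i\omega s}ds=\kappa_S(\omega)+i\kappa_A(\omega).$$

Where $\kappa_S\neq0$ we set

$$\beta(\omega)=\frac{\kappa_A(\omega)}{\omega\,\kappa_S(\omega)},\qquad g(\omega)=\frac{\omega}{(1+\tau^2\omega^2)\,\kappa_S(\omega)},$$

with $\beta(0)$ defined by continuity. We call the window *broad* if $\kappa_S>0$ and $\beta\ge0$ everywhere and $g$ is strictly increasing.

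The *exponential window* equals $A_+e^{-s/\tau_S}$ for $s>0$ and $-A_-e^{s/\tau_S}$ for $s<0$. We assume $A_+>0$ and $A_++A_->0$. A negative $A_-$ means that both spike orders potentiate. For this window

$$\kappa_S(\omega)=\frac{\tau_S(A_+-A_-)}{1+\tau_S^2\omega^2},\qquad \beta=\tau_S\,\frac{A_++A_-}{A_+-A_-},$$

so $\beta$ is constant and equals the centre of mass. If $A_-<A_+$, the derivative of $g$ has the sign of

$$(1-\tau\tau_S\omega^2)^2+(3\tau_S-\tau)(\tau_S+\tau)\,\omega^2. \tag{4}$$

The window is then broad exactly when $\tau_S\ge\tau/3$.

## 2 Results

**Theorem 1 (threshold).**

(a) *Suppose that the window is broad and $\beta\le\tau$ everywhere. Then every spontaneous self-consistent state of a network of sigmoid neurons is static. If $\beta<\tau$ everywhere, this holds for all continuous $f_n$.*

(b) *The same conclusion holds if $\kappa_S\le0$ everywhere and the $f_n$ are nondecreasing.*

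(c) *Suppose that $\kappa_S(\omega)>0$ and $\beta(\omega)>\tau$ for some $\omega>0$. Then two $\tanh$ neurons have a spontaneous self-consistent state that is an attracting limit cycle of period $2\pi/\omega$. Its weights are locally exponentially stable under (2) for a suitable homeostatic rule, in which one neuron senses its frequency and the other its amplitude.*

Part (b) is a version of the diagonal stability argument [11], included to complete the classification. Together with (4), the theorem gives the following.

**Corollary.** *For an exponential window with $\tau_S\ge\tau/3$, some network of sigmoid neurons has a non-static spontaneous self-consistent state if and only if*

$$\frac{\tau-\tau_S}{\tau+\tau_S}<\frac{A_-}{A_+}<1 .$$

Below the threshold we can determine how large a driven response can be. Let $u=\hat ue^{i(\omega t+\theta)}+\text{c.c.}$, with $\omega>0$, any nonzero $\hat u\in\mathbb C^N$ and a uniform phase $\theta$. The response is $\hat y=\mathbb E[y(t)e^{-i(\omega t+\theta)}]$. We write $\gamma\hat u$ for the vector $(\gamma_n\hat u_n)$ and use Euclidean norms.

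**Theorem 2 (largest response).** *If the window is broad and $\beta<\tau$ everywhere, every self-consistent state with this stimulus satisfies*

$$\|\hat y\|^3\le\frac{1+\tau^2\omega^2}{\tau\omega\,\kappa_S(\omega)-\kappa_A(\omega)}\,\|\gamma\hat u\| .$$

*For every $N\ge3$ and every value of $\|\gamma\hat u\|$, a ring of linear neurons attains equality.*

The bound does not involve the $f_n$. Thus the linear ring of [1], with the best slope, is optimal among all networks.

The next result describes the shape of sustained activity.

**Theorem 3 (shape).** *Consider a spontaneous self-consistent state with any continuous $f_n$.*

(a) *If the window is broad and $\beta\le\tau$ everywhere, then $y(t)=\sum_l\xi_le^{i\omega_lt}$, with at most $N$ terms and mutually orthogonal random vectors $\xi_l$. Each $\omega_l$ is zero or satisfies $\beta(\omega_l)=\tau$.*

(b) *Let the window be exponential with $A_-<A_+$ and any $\tau_S$, and let the state be non-static. Take an independent copy $\tilde y$ of the activity and its stationary trace $z$, with $\tau_S\dot z=-z+\tilde y$. Put $G(t,s)=x(t)\cdot z(s)$. Then*

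$$\frac{-\mathbb E[\partial_tG\,\partial_sG]}{\mathbb E[(\partial_tG)^2]}=\frac{\tau}{\beta}. \tag{5}$$

Part (a) says that at the threshold the activity is a rigid rotation. If the neurons share a profile, $y_n(t)=Y(\omega t-\theta_n)$, it gives $\sum_ne^{i(l-l')\theta_n}=0$ for all distinct harmonics $l,l'$ present in $Y$. In this sense the even tiling of phases assumed in [1] is forced. Above the threshold a rigid rotation is impossible, because it makes $G$ a function of $t-s$, and the left side of (5) then equals $1$.

The condition on $g$ is not an artefact of the proof.

**Theorem 4 (narrow windows).** *Let $K_0$ be an even, absolutely continuous window whose derivative is also a window. Suppose that $\kappa_S>0$ and that $g$ fails to be nondecreasing. The windows $K_0-\beta K_0'$ have the same $\kappa_S$ and have $\beta(\omega)\equiv\beta$. For every $\beta<\tau$ close enough to $\tau$, there is a smooth increasing $f$ for which five identical neurons have a non-static periodic spontaneous self-consistent state.*

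By (4), this applies to exponential windows of every width $\tau_S<\tau/3$. Spiking neurons are treated in Theorem 5.

## 3 Derivation of the balance equation

Let $S$ be the spectral measure of the rates:

$$\mathbb E[y(t)y(t-s)^{\mathsf T}]=\int e^{i\omega s}S(d\omega).$$

Its values are Hermitian positive semidefinite matrices. Therefore

$$\nu(d\omega,d\omega')=\operatorname{tr}\big(S(d\omega)S(d\omega')\big)$$

is a finite, symmetric and nonnegative measure. Define the bounded continuous function

$$q(\omega,\omega')=\frac12\left[\frac{\tau\omega^2\kappa_S(\omega')-\omega\kappa_A(\omega')}{1+\tau^2\omega^2}+\frac{\tau\omega'^2\kappa_S(\omega)-\omega'\kappa_A(\omega)}{1+\tau^2\omega'^2}\right].$$

**Lemma 1.** *Every self-consistent state satisfies*

$$\iint q\,d\nu=-\sum_n\gamma_n\,\mathbb E[y_n\dot u_n]. \tag{6}$$

*Proof.* Let $F_n$ be a primitive of $f_n$. The process $F_n(v_n)$ is bounded and stationary, so its derivative has mean zero:

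$$0=\mathbb E[y_n\dot v_n]=\mathbb E[y_n\dot u_n]+\sum_mW_{nm}Q_{nm},\qquad Q_{nm}=\mathbb E[y_n\dot x_m]. \tag{7}$$

Multiply by $\gamma_n$, sum over $n$ and use (3). This shows that the right side of (6) equals $\operatorname{tr}(\Gamma Q^{\mathsf T})$. From (1) and (2),

$$\Gamma=\int\hat K\,dS,\qquad Q^{\mathsf T}=\int\frac{i\omega}{1+i\tau\omega}\,S(d\omega).$$

Hence

$$\sum_{n,m}\Gamma_{nm}Q_{nm}=\iint\hat K(\omega')\,\frac{\tau\omega^2+i\omega}{1+\tau^2\omega^2}\,d\nu=\iint q\,d\nu , \tag{8}$$

where the last step takes the real part and uses the symmetry of $\nu$. ∎

**Lemma 2.** *If the window is broad and $\beta\le\tau$ everywhere, then $q(\omega,\omega')>0$ for $\omega\ne\omega'$, and*

$$q(\omega,\omega)=\frac{\omega^2\kappa_S(\omega)\,(\tau-\beta(\omega))}{1+\tau^2\omega^2}\ge0 . \tag{9}$$

*Proof.* The equality in (9) follows from the definition of $q$. Let primes denote evaluation at $\omega'$. Whenever $\kappa_S>0$,

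$$\begin{aligned}\frac{2q}{\kappa_S\kappa_S'}&=g\,(\tau\omega-\beta'\omega')+g'\,(\tau\omega'-\beta\omega)\\&=\tau(g-g')(\omega-\omega')+(\tau-\beta')\,g\,\omega'+(\tau-\beta)\,g'\omega .\end{aligned} \tag{10}$$

The function $g$ has the sign of its argument. If $\omega\omega'<0$, both terms of the first line are positive, because $\beta,\beta'\ge0$. If $\omega\omega'\ge0$, all terms of the second line are nonnegative, and the first is positive unless $\omega=\omega'$. ∎

*Proof of Theorem 3(a).* With $u=0$, the two lemmas show that $\nu$ is concentrated on the points $(\omega,\omega)$ with $\omega=0$ or $\beta(\omega)=\tau$. For disjoint Borel sets $I,I'$ we get $\operatorname{tr}(S(I)S(I'))=0$, so $S(I)$ and $S(I')$ have orthogonal ranges.

Consequently at most $N$ disjoint sets can carry mass, and $S$ consists of at most $N$ atoms $\omega_l$. Each point $(\omega_l,\omega_l)$ has positive $\nu$-measure, so $\omega_l$ is one of the stated frequencies. The spectral representation gives $y=\sum\xi_le^{i\omega_lt}$, where $\xi_l$ lies almost surely in the range of $S(\{\omega_l\})$. ∎

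*Proof of Theorem 1(a).* If $\beta<\tau$, only the frequency zero remains. In general, $y_n$ and $v_n$ are trigonometric sums with finitely many terms. A sigmoid neuron satisfies $\dot y_n=P(y_n)\dot v_n$ for a polynomial $P$ of degree two.

Suppose that $y_n$ is not constant. Then neither is $v_n$. Let $\Omega,\Omega'>0$ be their highest frequencies. The left side has highest frequency $\Omega$ and the right side has $2\Omega+\Omega'$, a contradiction. ∎

*Proof of Theorem 1(b).* We have $\tau\dot v=-(v-b)+Wy$, and $\operatorname{Cov}(y_n,\dot v_n)=0$ by (7). Therefore

$$\sum_n\gamma_n\operatorname{Cov}(y_n,v_n)=\operatorname{tr}(\Gamma\operatorname{Cov}y)\le0,$$

because the symmetric part of $\Gamma$ is the negative semidefinite matrix $\int\kappa_S\,dS$. For nondecreasing $f_n$, the covariance of $f_n(v_n)$ and $v_n$ is positive unless $f_n(v_n)$ is almost surely constant. ∎

*Proof of Theorem 3(b).* Put $d\tilde\nu=d\nu/[(1+\tau^2\omega^2)(1+\tau_S^2\omega'^2)]$. By independence,

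$$\mathbb E[(\partial_tG)^2]=\operatorname{tr}\big(\mathbb E[\dot x\dot x^{\mathsf T}]\,\mathbb E[zz^{\mathsf T}]\big)=\iint\omega^2d\tilde\nu,$$

$$\mathbb E[\partial_tG\,\partial_sG]=\operatorname{tr}\big(\mathbb E[\dot xx^{\mathsf T}]\,\mathbb E[\dot zz^{\mathsf T}]\big)=-\iint\omega\omega'\,d\tilde\nu .$$

The first integral is positive for a non-static state. Equation (6) reads $\iint(\tau\omega^2-\beta\omega\omega')\,d\tilde\nu=0$, which is (5). ∎

## 4 Solution I: The Linear Ring and the Largest Response

We prove Theorem 2. The process $y-\hat ye^{i(\omega t+\theta)}$ is uncorrelated with $e^{i(\omega t+\theta)}$ at all lags, so $S(\{\omega\})\succeq\hat y\hat y^*$. Since $q\ge0$, we may keep only the points $\pm(\omega,\omega)$ in (6). This gives

$$2q(\omega,\omega)\|\hat y\|^4\le-2\operatorname{Re}\sum_n i\omega\gamma_n\hat u_n\overline{\hat y_n}\le2\omega\|\gamma\hat u\|\,\|\hat y\|.$$

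Substituting (9) yields the bound.

For equality, take $f_n(v)=\varrho v$, $b_n=0$, equal $\gamma_n=\gamma$, and sinusoidal activity with $\hat y_n\propto e^{-2\pi in/N}$. Since $N\ge3$ we have $\hat y^{\mathsf T}\hat y=0$, so $\Gamma\hat y=\hat K(\omega)\|\hat y\|^2\hat y$. Equations (1) and (3) reduce to a cubic equation like the one in [1]:

$$\gamma\hat u=\Big(\frac\gamma\varrho-H\|\hat y\|^2\Big)\hat y,\qquad H=\frac{\hat K(\omega)}{1+i\tau\omega}.$$

Here $\operatorname{Re}H>0$ and $|\operatorname{Im}H|=(\tau\omega\kappa_S-\kappa_A)/(1+\tau^2\omega^2)$. For any amplitude $\|\hat y\|$, choose $\varrho>0$ to cancel the real part of the bracket, and let the equation define $\hat u$. Then $\|\gamma\hat u\|=|\operatorname{Im}H|\,\|\hat y\|^3$. ∎

If $\beta(\omega)=\tau$, the same construction gives $\hat u=0$. So the rotations of Theorem 3(a) do occur for linear neurons.

## 5 Solution II: Two Neurons above the Threshold

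We prove Theorem 1(c). The idea is to make two neurons oscillate less than a quarter of a cycle apart, which weakens the asymmetric part of what they learn. Put

$$\alpha=\arctan(\tau\omega),\qquad\psi=\arg\hat K(\omega).$$

The hypothesis says that $0<\alpha<\psi<\pi/2$. With $b=0$ and $W$ invertible, (1) is equivalent to $\tau\dot v=-v+W\tanh v$.

**Limit cycles.** We seek $v(t)=\sqrt\varepsilon\,V(\omega t)$, where $V$ has only odd harmonics and its first Fourier coefficient is $p=(\rho e^{i\Delta},1)$, with $\rho>0$ and $\alpha<\Delta<\pi/2$. The equation is

$$\tau\omega V'+V=W\,\frac{\tanh(\sqrt\varepsilon V)}{\sqrt\varepsilon}=W\Big(V-\frac\varepsilon3V^3+\cdots\Big),$$

which is analytic in $\varepsilon$. At $\varepsilon=0$ it is solved by the pure first harmonic and by the real matrix that satisfies $W_0p=(1+i\tau\omega)p$, namely

$$W_0=\frac1{\cos\alpha\sin\Delta}\begin{pmatrix}\sin(\Delta+\alpha)&-\rho\sin\alpha\\ \rho^{-1}\sin\alpha&\sin(\Delta-\alpha)\end{pmatrix}.$$

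The map $W\mapsto Wp$ is an isomorphism from real matrices onto $\mathbb C^2$, and $1+il\tau\omega-W_0$ is invertible for $l\ne\pm1$. The implicit function theorem, applied from $H^2$ to $H^1$, therefore gives $W$ and the higher harmonics as smooth functions of $(\rho,\Delta,\omega,\varepsilon)$.

The first harmonic gives $W\operatorname{diag}(1-\varepsilon|p_n|^2)=W_0+O(\varepsilon^2)$. Hence

$$\operatorname{tr}W=2+c\varepsilon+O(\varepsilon^2),\qquad c=\sum_n(W_0)_{nn}|p_n|^2>0 .$$

The parameters $(\rho,\Delta,\omega)$ can be recovered smoothly from $W_0$, so they are local coordinates on the matrices of trace $2$. As $c\neq0$, the four parameters are local coordinates on all weight matrices.

The mean divergence along the cycle, multiplied by $\tau$, is

$$-2+\sum_nW_{nn}(1-2\varepsilon|p_n|^2)+O(\varepsilon^2)=-c\varepsilon+O(\varepsilon^2).$$

Since the system is planar, the cycle is exponentially attracting for small $\varepsilon>0$.

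**Self-consistency.** The matrix $\Gamma/\varepsilon$ is $C^1$ in the four parameters. At $\varepsilon=0$ it equals

$$2\operatorname{Re}(\hat Kpp^*)=2|\hat K|\begin{pmatrix}\rho^2\cos\psi&\rho\cos(\psi+\Delta)\\ \rho\cos(\psi-\Delta)&\cos\psi\end{pmatrix}.$$

For $\Delta>\pi/2-\psi$, its entries have the same signs as those of $W_0$. We describe the directions of the rows of such a matrix by

$$\chi(M)=\big(\ln(-M_{11}/M_{12}),\ \ln(M_{22}/M_{21})\big).$$

Then (3) holds with positive $\gamma_1,\gamma_2$ exactly when $D=\chi(W)-\chi(\Gamma/\varepsilon)$ vanishes. At $\varepsilon=0$,

$$e^{D_1}=\frac{-\sin(\Delta+\alpha)\cos(\psi+\Delta)}{\rho^2\sin\alpha\cos\psi},\qquad e^{D_2}=\frac{\rho^2\sin(\Delta-\alpha)\cos(\psi-\Delta)}{\sin\alpha\cos\psi}.$$

The equation $D_1+D_2=0$ becomes $(\sin^2\Delta-\sin^2\alpha)(\sin^2\Delta-\cos^2\psi)=\sin^2\alpha\cos^2\psi$, that is,

$$\sin^2\Delta=\sin^2\alpha+\cos^2\psi .$$

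Because $\alpha<\psi$, this has a solution $\Delta\in(0,\pi/2)$, and the solution exceeds both $\alpha$ and $\pi/2-\psi$. The equation $D_1=0$ then determines $\rho$.

To continue this solution to $\varepsilon>0$, put

$$c_1=\cot(\Delta+\alpha),\quad c_2=\cot(\Delta-\alpha),\quad t_1=-\tan(\psi+\Delta),\quad t_2=\tan(\psi-\Delta).$$

Both $\sigma=c_1+c_2$ and $t_1+t_2$ are positive multiples of $\sin2\Delta$. Write $\chi=\chi(W)$. At fixed $\omega$ and $\varepsilon=0$,

$$d\chi_1=c_1d\Delta-d\ln\rho,\qquad d\chi_2=c_2d\Delta+d\ln\rho,\qquad dD_n=2\,d\chi_n+(t_n-c_n)\,d\Delta .$$

Thus $\chi$ can replace $(\rho,\Delta)$ as coordinates, and $J=\partial D/\partial\chi$ satisfies

$$J_{nm}=2\delta_{nm}+\frac{t_n-c_n}\sigma,\qquad\det J=2\Big(1+\frac{t_1+t_2}\sigma\Big)>0 .$$

The implicit function theorem gives a self-consistent cycle of frequency exactly $\omega$ for all small $\varepsilon>0$.

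**Stability under learning.** Homeostasis only rescales rows, so it does not appear in the equation for $\chi$. For example,

$$\dot\chi_1=\frac{\Gamma_{11}}{W_{11}}-\frac{\Gamma_{12}}{W_{12}}=\frac{\Gamma_{12}}{W_{12}}\,(e^{-D_1}-1).$$

In the coordinates $(\chi,\omega,\varepsilon)$, the $\chi$-block of the linearization of (2) is therefore $-\operatorname{diag}(\gamma)\,\partial D/\partial\chi$. Its determinant is positive for small $\varepsilon$. We check that its trace is negative.

As $\varepsilon\to0$, the ratio $\gamma_1/\gamma_2$ tends to

$$\mu=\frac{-\cos(\psi+\Delta)\sin(\Delta-\alpha)}{\sin\alpha\cos\psi}=\frac{\sin\alpha\cos\psi}{\cos(\psi-\Delta)\sin(\Delta+\alpha)},$$

where the two expressions come from the two columns of (3). Multiplying them shows that $0<\mu<1$. With $\zeta=\psi-\alpha$, the addition formulas give

$$\begin{aligned}\sigma(\mu J_{11}+J_{22})&=\sigma(1+\mu)+\mu(c_2+t_1)+(c_1+t_2)\\&=\sigma(1+\mu)+\frac{\mu\cos(2\Delta-\zeta)-\cos(2\Delta+\zeta)}{\sin\alpha\cos\psi}.\end{aligned}$$

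The last numerator is affine in $\mu$. It is positive at $\mu=0$, since $\pi/2<2\Delta+\zeta<3\pi/2$. At $\mu=1$ it equals $2\sin2\Delta\sin\zeta>0$. So the $\chi$-block is stable for small $\varepsilon$. Fix such an equilibrium and mark its parameters with a star.

Changing $\gamma$ by $\delta\gamma$ adds $-B\,\delta\gamma$ to $(\dot\omega,\dot\varepsilon)$. The matrix $B$ is invertible, because the two row rescalings span the directions with $d\chi=0$. Also $B_{22}\ne0$ for small $\varepsilon^*$, because rescaling the second row changes $\operatorname{tr}W$.

Take $k_2=1/B_{22}$, and take $k_1$ small and of the sign that gives $B\operatorname{diag}(k_1,k_2)$ a positive determinant. The trace of this matrix is then positive too. Near the equilibrium, set

$$\gamma_1=\gamma_1^*+\Lambda k_1(\omega-\omega^*),\qquad\gamma_2=\gamma_2^*+\Lambda k_2(\varepsilon-\varepsilon^*).$$

Here $\varepsilon$ is the squared modulus of the first Fourier coefficient of $v_2$, so each neuron uses only its own activity. This feedback adds $-\Lambda B\operatorname{diag}(k_1,k_2)$ to the $(\omega,\varepsilon)$-block and changes no other block. As $\Lambda\to\infty$, two eigenvalues have real parts tending to $-\infty$. By the Schur complement formula, the other two tend to those of the $\chi$-block. All four are therefore stable for large $\Lambda$. ∎

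If $\hat K(0)>0$, existence does not depend on negative rates or weights. Replace each neuron by two, with rates $R\pm y_n$ and a doubled $\gamma_n$. The weights become $(\hat K(0)R^2\pm\Gamma_{nm})/2\gamma_n$, which are positive for large $R$, and the biases absorb the extra constant input. We make no stability claim for this excitatory version.

## 6 Solution III: Five Neurons and Narrow Windows

We prove Theorem 4. Where $g$ decreases, (10) shows that $q$ can be negative. We exploit this by placing two harmonics in the same spatial mode.

Since $g$ is odd and continuous, it decreases between some pair of positive points. For small $\omega>0$, the progression $(2+5j)\omega$ passes close to both. Hence there are positive integers $l_1\equiv2\pmod5$ and $l_2=l_1+5$ with $g(l_1\omega)>g(l_2\omega)$. Let $T_l$ be the Chebyshev polynomials, and put

$$f(v)=v+\delta\,\big(T_{l_1}(v)+T_{l_2}(v)\big)\qquad\text{on }[-2,2].$$

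For small $\delta$ this extends to a smooth increasing function on $\mathbb R$.

We seek $v_n(t)=V(\omega t-2\pi n/5)$ with $V(\phi)=\cos\phi+\xi(\phi)$, where $\xi\in H^1$ has no harmonics $0,\pm1$. Let $Y_l$ be the Fourier coefficients of $f(V)$, and take all $\gamma_n=\gamma$. A common bias cancels the mean input. The remaining equations are

$$\gamma V_l=\frac{5\,w_lY_l}{1+il\tau\omega}\quad(l\ne0),\qquad w_l=\sum_{l'\equiv l\ (\mathrm{mod}\ 5)}\hat K(l'\omega)\,|Y_{l'}|^2, \tag{11}$$

where $\hat K(\omega)=\kappa_S(\omega)(1+i\omega\beta)$. They are smooth in $(\xi,\gamma,\beta,\delta)$, because $H^1$ is an algebra.

At $\delta=0$ they are solved by $\xi=0$, $\beta=\tau$ and $\gamma=5\kappa_S(\omega)/4$. The linearization there is block diagonal:

- For $l=1$ the equation is $\gamma=\frac54\kappa_S(\omega)(1+i\omega\beta)/(1+i\omega\tau)$. Its derivative in the real pair $(\gamma,\beta)$ is invertible.
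- For $|l|\ge2$ and $l\equiv\pm1$, the coefficient $\xi_l$ is multiplied by $\gamma\,[1-(1\pm i\tau\omega)/(1+il\tau\omega)]$, which is bounded away from zero.
- For the other $l$, it is multiplied by $\gamma$.

We obtain a smooth branch $\xi(\delta),\gamma(\delta),\beta(\delta)$ of self-consistent states, with $\|\xi\|=O(\delta)$. It remains to show that $\beta(\delta)<\tau$.

For $|l|\ge2$, rewrite (11) as

$$\Big(\gamma-\frac{5w_l}{1+il\tau\omega}\Big)\xi_l=\frac{5w_l\,(Y_l-\xi_l)}{1+il\tau\omega},$$

and note that

$$f(V)=\cos\phi+\xi+\delta(\cos l_1\phi+\cos l_2\phi)+O(\delta\|\xi\|).$$

On the classes $l\equiv\pm1$, the right side has norm $O(\delta\|\xi\|)$. On the other classes $w_l=O(\delta^2)$, so it has norm $O(\delta^3)$. Hence $\|\xi\|=O(\delta^3)$.

The measure $\nu$ gives mass $25|Y_l|^2|Y_{l'}|^2$ to $(l\omega,l'\omega)$ if $l\equiv l'$, and no mass otherwise. Pairs with an index outside $\{\pm1,\pm l_1,\pm l_2\}$ have total mass $O(\delta^6)$. Lemma 1 therefore gives

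$$q(\omega,\omega)|Y_1|^4=-\frac{\delta^4}{16}\Big[q(l_1\omega,l_1\omega)+q(l_2\omega,l_2\omega)+2q(l_1\omega,l_2\omega)\Big]+O(\delta^6).$$

As $\delta\to0$ we have $\beta\to\tau$, and by (10) the bracket tends to

$$\tau\,\kappa_S(l_1\omega)\,\kappa_S(l_2\omega)\,\big(g(l_1\omega)-g(l_2\omega)\big)(l_1-l_2)\,\omega<0 .$$

Thus $q(\omega,\omega)>0$ for small $\delta\ne0$, which means $\beta(\delta)<\tau$. By continuity, $\beta(\delta)$ covers an interval with right endpoint $\tau$. ∎

## 7 Spikes and Sparse Connectivity

STDP acts on spikes, and most pairs of real neurons are not connected. The law of large numbers does not apply directly, because the weights and the activity both depend on the graph. The balance equation nevertheless survives as an inequality.

Let $\mathsf A$ be the adjacency matrix of a directed graph without loops, in which every neuron receives $d$ synapses. Put

$$\lambda=\|\mathsf A/d-\mathbf 1\mathbf 1^{\mathsf T}/N\|_{\rm op}.$$

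For a random undirected $d$-regular graph with fixed $d\ge3$, Friedman's theorem [14] gives $\lambda\le(2\sqrt{d-1}+o(1))/d$ with probability tending to one as $N\to\infty$.

Neuron $n$ emits a spike train $Z_n$ with conditional intensity $y_n(t)=f_n(v_n(t-))$, given the past spikes and stimulus. The $f_n:\mathbb R\to[0,r]$ are continuous and nondecreasing, and no two spikes coincide. The potential and stimulus are as in Section 1, but now $\tau\,dx_m=-x_m\,dt+dZ_m$. In a stationary regime, the mean STDP drift over all spike pairs is

$$\Gamma^{\rm sp}_{nm}=\mathbb E\Big[y_n(0)\int_{-\infty}^0K(-t)\,dZ_m(t)\Big]+\mathbb E\Big[y_m(0)\int_{-\infty}^0K(t)\,dZ_n(t)\Big].$$

We define $S$ and $\nu$ from the intensities $y$.

**Theorem 5.** *In every stationary regime with $\gamma_nW_{nm}=\mathsf A_{nm}\Gamma^{\rm sp}_{nm}/d$ and $\gamma_n>0$,*

$$\frac1{N^2}\iint q\,d\nu\le-\frac1N\sum_n\gamma_n\mathbb E[y_n\dot u_n]+C(\lambda+d^{-1/2}),$$

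*where $C$ depends only on $K$, $\tau$ and $r$. In particular, suppose that the window is broad, $\beta<\tau$ everywhere and $u=0$. Then every compact band $I\subset(0,\infty)$ satisfies*

$$\frac1{N^2}\sum_{n,m}|S_{nm}(I)|^2\le C_I(\lambda+d^{-1/2}),$$

*where $C_I$ depends in addition only on $I$.*

Below the threshold, a well-connected network at equilibrium is thus nearly asynchronous, however strong its coupling.

*Proof.* The primitive $F_n$ is convex and Lipschitz. A spike of $m$ therefore changes $F_n(v_n)$ by at least $y_nW_{nm}/\tau$. Between spikes, the derivative of $F_n(v_n)$ is $y_n(\dot u_n-\sum_mW_{nm}x_m/\tau)$. All these terms are integrable, since $\mathbb Ex_m\le r$. Stationarity gives

$$0\ge\mathbb E[y_n\dot u_n]+\sum_mW_{nm}Q^{\rm sp}_{nm},\qquad Q^{\rm sp}_{nm}=\frac1\tau\,\mathbb E[y_n(y_m-x_m)].$$

Multiplying by $\gamma_n/N$ and summing, we get

$$\frac1{Nd}\sum_{n,m}\mathsf A_{nm}\Gamma^{\rm sp}_{nm}Q^{\rm sp}_{nm}\le-\frac1N\sum_n\gamma_n\mathbb E[y_n\dot u_n]. \tag{12}$$

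We first remove the spiking noise. Replacing $dZ$ by $y\,dt$ turns $\Gamma^{\rm sp}$ and $Q^{\rm sp}$ into matrices $\Gamma$ and $Q$ that satisfy (8). All four matrices have entries bounded by $C$.

For $h\in L^1\cap L^2$, the martingale integrals $M_m=\int_{-\infty}^0h(t)\,(dZ_m-y_m\,dt)$ are mutually orthogonal, with second moments at most $r\|h\|_2^2$. Bessel's inequality gives

$$\sum_m\big(\mathbb E[y_n(0)M_m]\big)^2\le r^3\|h\|_2^2 .$$

Hence $\Gamma^{\rm sp}-\Gamma$ and $Q^{\rm sp}-Q$ have Frobenius norm at most $C\sqrt N$. By Cauchy–Schwarz over the $Nd$ edges, the replacement changes the left side of (12) by at most $Cd^{-1/2}$.

We now remove the graph. Let $\tilde y$ be an independent copy of $y$, and let $\tilde x$ be its stationary trace, with $\tau\dot{\tilde x}=-\tilde x+\tilde y$. Then $\Gamma_{nm}Q_{nm}=\mathbb E[U_nU'_m]$, where

$$U_n=y_n\tilde y_n,\qquad U_m'=(K*y_m)\,\dot{\tilde x}_m .$$

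These variables are bounded by $C$. It follows that

$$\Big|\frac1N\sum_{n,m}\Big(\frac{\mathsf A_{nm}}d-\frac1N\Big)\Gamma_{nm}Q_{nm}\Big|\le\frac\lambda N\,\mathbb E\big[\|U\|\,\|U'\|\big]\le C\lambda .$$

Equation (8) now gives the first claim. For the second, Lemma 2 shows that $q$ is nonnegative and has a positive minimum on $I\times I$, while $\nu(I\times I)=\sum_{n,m}|S_{nm}(I)|^2$. ∎

## 8 Discussion

For broad windows, one comparison decides whether STDP can hold a rhythm in some sigmoid network: $\beta$ must exceed $\tau$ at some frequency. Adding neurons or changing the multiplicative homeostatic rule cannot alter this. For example, a purely potentiating causal exponential window with $\tau/3\le\tau_S\le\tau$ admits no spontaneous oscillation or chaos at equilibrium, while a longer one admits every period. Windows with $\kappa_A>0$ at positive frequencies and with a $\kappa_S$ that changes sign always fall under Theorem 1(c), because $\beta$ diverges at the sign change.

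The results also locate the symmetric ring among all solutions. It gives the largest response below the threshold, and its rigid rotation is the only possible spontaneous motion at the threshold. Above the threshold, sustained activity must depart from it by the amount given in (5). That relation contains neither the weights nor the nonlinearities, so within the model the balance of depression and potentiation can be read from spontaneous activity and the two time constants.

Like the equations of [1], our theorems concern equilibria of learning. They do not exclude rhythms carried by weights that never settle. The stabilizing rule of Theorem 1(c) has a frequency set point, and we have not shown that a stimulus alone leads the network to that state. Delays, fixed inhibition, active clipping and integrate-and-fire resets lie outside the balance equation. For narrow windows, Theorem 4 shows that rhythms exist below $\beta=\tau$, and how far below remains open.
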